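\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title{A Note on Cross-Inventory Effects and the Limits of Constant Revenue Markdown}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The markdown invariant of Kushkuley and Wu fixes one combination of the revenue rates of a bundle, while their closed form solution fixes every rate. We ask whether the optimal rates must at least converge to constants. We consider $n$ items with a common price elasticity $-\gamma<-1$, a common own-inventory effect, no cross-price effects, and an irreducible pattern of non-negative cross-inventory effects whose relative strength $\eta\le 1/(2\gamma)$ is the same for all items. For $\gamma\ge2$ and $(n-1)\eta>1$ we construct a bundle and an open set of initial inventories for which the unique optimal markdown passes almost all of the revenue rate from item to item infinitely often. Two converse results show that the thresholds are genuine. If $(n-1)\eta<1$, all revenue rates stay bounded away from zero. If $\gamma<2$ and $\eta\le(2-\gamma)/40$, they converge, whatever the size of the bundle and the initial inventory.
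\end{abstract}

\section{Introduction}

A retailer who clears one item with inventory dependent demand has a simple rule to follow. Under exponential demand the de-seasoned sales rate should be held fixed \cite{SA}, and under constant elasticity the de-seasoned revenue rate should be held fixed \cite{Vak}. Kushkuley and Wu \cite{KW} traced both rules to one conservation law: if $R$ is the vector of revenue rates and $\Gamma$ is the elasticity matrix, then $\langle R,\Gamma^{-1}1_n\rangle$ is constant on an optimal trajectory. They also used the stronger heuristic of holding every $R_i$ constant. It gives price and inventory curves that are powers of the remaining time, but in general it fits only one direction of the initial inventory \cite[Proposition 2 and Remark 10]{KW}.

The natural way to remove this restriction would be a turnpike theorem, saying that from any other initial inventory the optimal policy approaches the constant revenue one. We study this possibility for items coupled through the cross-inventory matrix of \cite{KW}, and ask:
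\begin{itemize}
\item Do the optimal revenue rates converge if the coupling is weak enough?
\item If not, how badly can they behave, and how many items does it take?
\end{itemize}

The answers depend on whether the elasticity has reached $2$. In the model of Section 2, with $n$ items, common elasticity $-\gamma$ and coupling $0<\eta\le1/(2\gamma)$, we prove the following.
\begin{itemize}
\item[(i)] Let $\gamma\ge2$ and $(n-1)\eta>1$, and let the items be coupled in a cycle. For an open set of initial inventories, the share of \emph{each} item in the optimal revenue rate has upper limit $1$ and lower limit $0$ at the deadline (Theorem \ref{rot}). The coupling may be arbitrarily weak.
\item[(ii)] If $(n-1)\eta<1$, no pattern of coupling lets any share approach $0$ (Theorem \ref{small}).
\item[(iii)] If $\gamma<2$ and $\eta\le(2-\gamma)/40$, the turnpike theorem holds for every bundle (Theorem \ref{conv}). This bound on $\eta$ is optimal up to an absolute constant (Corollary \ref{thr}).
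\end{itemize}
Example (i) concerns the unique global optimum, and all its prices decrease. It cannot be detected by linearization, because the constant revenue solution of the same model is locally attracting (Proposition \ref{loc}).

The closest earlier work is \cite{KW}, which makes no claim about convergence. Inventory dependent markdown was later studied for chains of stores in \cite{SAg}. We know of no earlier work on the two questions above. In growth theory, turnpike results under dominant diagonal conditions are classical \cite{AS}, and so are optimal cycles produced by Hopf bifurcation \cite{BN}. Our example is closer to the ever slower cycles of competing species in \cite{ML}. Its proof borrows the fluid limit method of queueing theory (cf.\ \cite{Dai}, \cite{Meyn}): on a logarithmic scale the optimal markdown behaves like an overloaded polling system, whose growing oscillations are well known (cf.\ \cite{FFZ}).

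\section{Preliminaries}

We measure time by cumulative seasonality, so that the season is $[0,1]$. The variables are
\begin{itemize}
\item inventory $I(t)$, with $I(0)=I_0>0$ and $I(1)=0$,
\item rate of sales $S=-dI/dt$ and price $p$,
\item revenue rate $R=pS$.
\end{itemize}
These are $n$-vectors, $n\ge2$. Products, quotients and logarithms of vectors are taken coordinate-wise. Demand follows the constant effect model of \cite{KW} with $\Gamma=-\gamma\,\Id$:
\begin{equation}\label{model}
S_i=c_i\,p_i^{-\gamma}\prod_j I_j^{\alpha_{ij}},\qquad \alpha=a\,\Id+\epsilon Q .
\end{equation}
Here $\gamma>1$, the numbers $c_i,a,\epsilon$ are positive, and $Q$ is an irreducible non-negative matrix with row sums $1$. Thus $Q_{ij}>0$ means that a well stocked item $j$ helps to sell item $i$. Let $\pi$ be the positive vector with $Q^T\pi=\pi$ and $\sum\pi_i=1$. Put
\[
k=\gamma-1,\qquad b=\frac k\gamma,\qquad \eta=\frac{\epsilon}{k+a},\qquad A^*=\frac1{1-k\eta}.
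\]
\emph{Throughout the paper we assume} $\eta\le1/(2\gamma)$. In particular $\eta<1/2$, $k\eta<1/2$ and $1<A^*<2$.

A policy is an absolutely continuous non-increasing path $I$ with the above boundary values. Eliminating prices, the markdown problem is to
\begin{equation}\label{prob}
\text{maximize }\int_0^1\sum_iR_i\,dt,\qquad R_i=S_i^{\,b}\Big(c_i\prod_jI_j^{\alpha_{ij}}\Big)^{1/\gamma}.
\end{equation}
This formulation permits zero and infinite prices, but the optimum will not use them.

Let $d=(k+a+\epsilon)/\gamma$, $J=I^d$ and $V=-dJ/dt$. Then
\begin{equation}\label{gm}
R_i=C_i\Big(\frac{V_i}{J_i}\Big)^{b}\prod_jJ_j^{M_{ij}},\qquad M=\frac{\Id+\eta Q}{1+\eta},\quad C_i=c_i^{1/\gamma}d^{-b}.
\end{equation}
Since $k\eta<1$ we have $M_{ii}>b$. Hence $R_i/C_i$ is a weighted geometric mean of $V_i$ and the $J_j$, and the problem is concave in $J$.

Finally, let $\tau=1-t=e^{-s}$. A prime on a function of time denotes $d/ds$. The deadline corresponds to $s=\infty$.

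\section{First Order Conditions}

We will see that the Euler--Lagrange equations can be written, for positive vectors $R$ and $\omega$, as
\begin{equation}\label{sys}
(\log R)'=k(Z-\eta QA),\qquad(\log\omega)'=1_n-A-Z,
\end{equation}
where
\[
A=R/\omega,\qquad Z=\eta\,Q^TR/\omega .
\]
Up to a constant factor, $\tau\omega_i$ is the shadow value of the stock of item $i$. The quantity $A_i$ measures how fast this stock is being sold.

The system (\ref{sys}) is invariant under scaling of $(R,\omega)$. It conserves $H=\sum R_i$, because $\langle R,Z\rangle=\eta\langle A,Q^TR\rangle$. This is the invariant of \cite{KW} for our model. Since $\omega'=\omega-R-\eta Q^TR$, the system also preserves the relation $\sum\omega_i=(1+\eta)H$. Call a positive solution on $[0,\infty)$ \emph{admissible} if it satisfies this relation and all $A_i\le A^*$.

The vector $y=\log R+k\log\omega$ satisfies
\begin{equation}\label{y}
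y'=k(1_n-A-\eta QA).
\end{equation}
Also $y=\gamma\log R-k\log A=\gamma\log\omega+\log A$, so $A_i\le A^*$ implies
\begin{equation}\label{yb}
R_i\le2e^{y_i/\gamma},\qquad\omega_i\ge\tfrac12e^{y_i/\gamma}.
\end{equation}

\begin{lemma}\label{ex}
There is an admissible solution with any prescribed $y(0)$. Every admissible solution satisfies
\begin{gather}
\omega(s)=\int_0^\infty e^{-u}(R+\eta Q^TR)(s+u)\,du,\label{int}\\
1-kA^*\le A_i+Z_i\le A^*.\label{har}
\end{gather}
\end{lemma}

\begin{proof}
Solve (\ref{sys}) backwards from $R(N)=e^\xi$, $\omega(N)=(1+\eta)e^\xi$, where $\xi\in\mathbb R^n$. The sums of the $R_i$ and of the $\omega_i$ are constant, and $\omega(s)\ge e^{s-N}\omega(N)$. So $A$ and $Z$ are bounded, and the solution exists and is positive on $[0,N]$. Almost everywhere,
\[
(\log\max_iA_i)'\ge(1-k\eta)\max_iA_i-1 .
\]
If $\max A_i$ exceeded $A^*$ at some time, it would therefore do so at time $N$, which is false. Hence $A_i\le A^*$ on $[0,N]$.

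By (\ref{y}), $y(0)-\gamma\xi$ is now a bounded continuous function of $\xi$. By Brouwer's theorem, $\xi$ can be chosen to give the prescribed $y(0)$. On a fixed time interval $y$ is bounded uniformly in $N$. Then (\ref{yb}) bounds $R$ above and $\omega$ below, the relation $\sum\omega_i=(1+\eta)H$ bounds $\omega$ above, and $R=e^y\omega^{-k}$ bounds $R$ below. A subsequential limit as $N\to\infty$ is admissible.

Formula (\ref{int}) holds because $\omega$ is bounded. We have $R+\eta Q^TR=(A+Z)\omega$ and $(\log R_i)'\ge-k\eta A^*=1-A^*$. Substitution in (\ref{int}) gives the upper bound in (\ref{har}). It follows that $(\log R_i)'\le kA^*$, and a second substitution gives the lower bound when $kA^*<1$. Otherwise that bound is trivial.
\end{proof}

Given $I_0$, take an admissible solution with
\begin{equation}\label{y0}
y(0)=\zeta+\gamma d\,M\log I_0,\qquad\zeta_i=\gamma\log C_i+k\log(b(1+\eta)).
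\end{equation}
As $\eta<1$, the matrix $M$ is invertible, so $\log I_0\mapsto y(0)$ is an affine bijection. Define $J$ by $J(0)=I_0^d$ and $(\log J)'=-b(1+\eta)A$. Then $V/J=b(1+\eta)A/\tau$, and $y=\zeta+ks1_n+\gamma M\log J$ by (\ref{y}). Together with $\gamma\log R=y+k\log A$, this shows that the revenue rate (\ref{gm}) of the path $J$ is our $R$.

This path clears the inventory. Indeed, $R_i$ is bounded above, so $\int_0^sZ_i\le\eta A^*s+O(1)$. As $\omega_i$ is bounded above too, $\int_0^sA_i\ge(1-\eta A^*)s-O(1)\to\infty$.

Put $\lambda=bR/V=\tau\omega/((1+\eta)J)$. By (\ref{sys}) we have $d(\lambda J)/dt=-M^TR$, that is, $d\lambda/dt=-(M^TR-bR)/J$. For any policy $\tilde J$, the inequality between the weighted geometric and arithmetic means gives
\[
\sum_i\tilde R_i\le\sum_iR_i\Big(b\frac{\tilde V_i}{V_i}+\sum_j(M-b\,\Id)_{ij}\frac{\tilde J_j}{J_j}\Big)=-\frac{d}{dt}\langle\lambda,\tilde J\rangle .
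\]
So no policy earns more than $\langle\lambda(0),J(0)\rangle=H$, which is what $J$ earns. Equality forces $\tilde V_i/V_i=\tilde J_i/J_i$ almost everywhere, and hence $\tilde J=J$.

In the original variables,
\[
(\log I)'=-\frac{k}{k+a}A,\qquad p=\frac{k+a}{k}\,\frac{\tau\omega}{I},\qquad(\log p)'=-Z-\frac a{k+a}A .
\]
The constant solutions $R=H\pi$, $\omega=(1+\eta)H\pi$ are admissible. Since $M1_n=1_n$, they correspond under (\ref{y0}) to a single ray of initial inventories. This proves

\begin{theorem}\label{opt}
For every $I_0>0$, problem (\ref{prob}) has a unique optimal policy. It is given by the admissible solution satisfying (\ref{y0}). Its prices strictly decrease and its total revenue rate $H$ is constant. For $I_0$ on one ray, which we call the balanced ray, it is the constant revenue policy
\[
R=H\pi,\qquad I=I_0\tau^\nu,\qquad p=p_0\tau^{1-\nu},\qquad\nu=\frac k{k+a+\epsilon}.
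\]
\end{theorem}

These curves have the form proposed in \cite[Section 6.4]{KW}. From now on we scale solutions of (\ref{sys}) so that $H=1$, unless stated otherwise.

\section{Convergence to constant revenue}

\subsection{A dissipation inequality}

Put $m=\eta/(1+\eta)$ and
\[
U_i=(1+\eta)A_i,\qquad x_i=U_i-1,\qquad X_i=(Q^TR)_i/R_i,\qquad v_i=\pi_i^2/R_i .
\]
The constant solution is characterized by $U=X=1_n$. For a parameter $0<\kappa<1$ consider
\[
F=\sum_iv_i(1-\kappa x_i^2),
\]
together with the scalar functions
\begin{align*}
f(U)&=1-\kappa+\kappa U^2,&\chi(U)&=2+\tfrac23\kappa(U^3-1),\\
\Psi(U)&=\chi(U)-Uf(U),&B(U)&=Uf(U)+\tfrac{2\kappa}{k}U^2(U-1).
\end{align*}
Note that $\Psi(1)=B(1)=1$ and $d\Psi/dU=-f$.

\begin{lemma}\label{dis}
Wherever all $\Psi(U_i)\ge0$, the derivative of $F$ along (\ref{sys}) satisfies $F'\le\sum_iv_iE(U_i,X_i)$, where
\[
E(U,X)=km(X-1)\Big(\frac{\Psi(U)}X-B(U)\Big)-2\kappa U(U-1)^2 .
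\]
\end{lemma}

\begin{proof}
Differentiation gives
\[
F'=\sum_iv_i\big[-f(U_i)(\log R_i)'+2\kappa U_ix_i(\log\omega_i)'\big],
\]
and (\ref{sys}) reads
\[
(\log R_i)'=km\big(U_iX_i-(QU)_i\big),\qquad(\log\omega_i)'=-x_i-mU_i(X_i-1).
\]
From $U_i^2U_j\le\frac23U_i^3+\frac13U_j^3$ we get $f(U_i)U_j\le\chi(U_i)-\Psi(U_j)$. By the Cauchy--Schwarz inequality,
\[
\sum_iv_iQ_{ij}\ge\frac{(\sum_i\pi_iQ_{ij})^2}{\sum_iR_iQ_{ij}}=\frac{v_j}{X_j}.
\]
Therefore $\sum_iv_if(U_i)(QU)_i\le\sum_iv_i\big(\chi(U_i)-\Psi(U_i)/X_i\big)$. Substitute this in $F'$ and use $\chi=\Psi+Uf$.
\end{proof}

\subsection{Inventories near the balanced ray}

\begin{proposition}\label{loc}
For every $\gamma>1$ and every $I_0$ in some open neighbourhood of the balanced ray, the optimal revenue shares $R(t)/H$ tend to $\pi$ as $t\to1$.
\end{proposition}

\begin{proof}
Take $\kappa=b$. Linearize (\ref{sys}) at the constant solution, within the invariant manifold $\sum R_i=1$, $\sum\omega_i=1+\eta$. With $\rho_i=R_i/\pi_i-1$, the tangent space is $\sum\pi_i\rho_i=\sum\pi_ix_i=0$. Up to cubic terms $F=1+F_2$, where $F_2=\sum\pi_i(\rho_i^2-bx_i^2)$ has signature $(n-1,n-1)$.

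Since $dB/dU=3$ at $U=1$, the quadratic part of $E$ at $(1,1)$ is
\[
-k\big(m(X-1)^2+4m(X-1)x+2x^2/\gamma\big).
\]
It is negative definite because $m<1/(2\gamma)$. By irreducibility, the linearization of $X-1_n$ vanishes only for $\rho=0$. So $F_2$ strictly decreases along every non-zero solution of the linearized system. Consequently there are no eigenvalues on the imaginary axis, and $F_2$ is positive definite on the stable subspace and negative definite on the unstable one. Both subspaces thus have dimension $n-1$.

The differential of $y$ is $\gamma\rho-kx$, which has zero $\pi$-mean. If it is a multiple of $1_n$, then $\rho=bx$ and $F_2\le0$. Hence $y$ modulo $1_n$ is a local coordinate system on the stable manifold. Solutions on the local stable manifold are admissible, and scaling them adds an arbitrary multiple of $1_n$ to $y$. Now apply Theorem \ref{opt}.
\end{proof}

\subsection{Elasticity below two}

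The lower bound in (\ref{har}) has content only if $k<1$. In that case it makes the dissipation inequality global.

\begin{theorem}\label{conv}
Let $1<\gamma<2$ and $\eta\le(2-\gamma)/40$. Then for every $n$, every irreducible $Q$ and every $I_0>0$, the optimal revenue shares $R(t)/H$ tend to $\pi$ as $t\to1$.
\end{theorem}

\begin{proof}
Take $\kappa=k/4<1/4$. We have $U_i\le(1+\eta)A^*<1.1$. For $0<U\le1.1$,
\[
0<\Psi<2,\qquad B\ge U/2,\qquad0<f<1.1,
\]
\[
0<\frac{dB}{dU}=1-\kappa+3\kappa U^2+\tfrac32U^2-U<2.4 .
\]
Thus $\max(\Psi,B)\ge1$ and $|\Psi-B|\le4|U-1|$. It follows that
\[
(X-1)(\Psi/X-B)\le(\sqrt\Psi-\sqrt B)^2\le16(U-1)^2 .
\]

If $U_i>32m$, this gives $E(U_i,X_i)\le k(16m-U_i/2)x_i^2\le0$. Since $E(1,X)=-km(X-1)^2/X$, we have $E(U_i,X_i)=0$ only for $U_i=X_i=1$.

If $U_i\le32m$, then by (\ref{har})
\[
mU_iX_i=Z_i\ge1-kA^*-A_i\ge(2-\gamma)-2\eta-32\eta\ge6m .
\]
Hence $X_i>1$ and $B(U_i)X_i\ge3>\Psi(U_i)$, so $E(U_i,X_i)<0$.

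Therefore $F$ does not increase. As $F\ge\frac34\sum\pi_i^2/R_i$ and $R_i/A^*\le\omega_i\le1+\eta$, the orbit stays in a compact subset of the open orthant. On its closure (\ref{har}) still holds, so $F'$ vanishes there only at the constant solution. LaSalle's invariance principle completes the proof.
\end{proof}

\section{Persistence versus rotation}

\subsection{Fluid paths}

Write $\phi=\log R$ and $\psi=\log\omega$, and define
\[
D_i=-\phi_i/k+\eta(Q\psi)_i,\qquad W=\sum_iD_i .
\]
The point of this combination is that $A$ drops out of its derivative:
\begin{equation}\label{queue}
D_i'=\eta-Z_i-\eta(QZ)_i .
\end{equation}
One may think of $D_i$ as a queue with inflow $\eta$ and service rate $Z_i$, and of $W$ as the total workload.

A \emph{fluid path} consists of Lipschitz functions $\phi,\psi$ and bounded measurable functions $A,Z$ on $[0,\infty)$ such that
\begin{itemize}
\item[(F1)] $\phi'=k(Z-\eta QA)$, $\psi'=1_n-A-Z$, $0\le A_j\le A^*$ and $Z_j\ge0$ almost everywhere;
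\item[(F2)] $\max_j\phi_j=0$, $\phi_j\le\psi_j\le0$, and $\phi_i\le\psi_j$ whenever $Q_{ij}>0$;
\item[(F3)] $A_j=0$ a.e.\ where $\phi_j<\psi_j$, and $Z_j=0$ a.e.\ where $\phi_i<\psi_j$ for all $i$ with $Q_{ij}>0$.
\end{itemize}
On a fluid path (\ref{queue}) holds almost everywhere, and (F2) gives
\begin{equation}\label{cmp}
-\frac{\phi_i}{kA^*}\le D_i\le-\frac{\phi_i}k .
\end{equation}
By (\ref{har}), admissible solutions satisfy (F2) and (\ref{cmp}) up to additive constants. Here and below, such constants depend only on $\gamma,\eta,Q$.

\begin{lemma}\label{lim}
Take a sequence of admissible solutions with $L=W(0)\to\infty$. Along a subsequence, $\phi(Ls)/L$ and $\psi(Ls)/L$ converge locally uniformly to a fluid path with $W(0)=1$.
\end{lemma}

\begin{proof}
The rescaled functions are bounded at $0$ by the approximate forms of (F2) and (\ref{cmp}). They are uniformly Lipschitz by (\ref{har}). Choose a subsequence along which they converge, and along which $A(Ls)$ and $Z(Ls)$ converge weak-$*$. Then (F1) and (F2) pass to the limit. Property (F3) follows from $A_j=e^{\phi_j-\psi_j}$ and $Z_j=\eta\sum_iQ_{ij}e^{\phi_i-\psi_j}$.
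\end{proof}

Time shifts of admissible solutions are admissible, so the lemma applies at any starting time. We will also use the fact that a Lipschitz function has zero derivative almost everywhere on its zero set.

\subsection{Small bundles}

Suppose that $h=1-(n-1)\eta>0$, and consider a fluid path at a time when $W>0$. The set $\{i:\phi_i=0\}$ is non-empty and proper. By irreducibility there are $i$ in this set and $j$ outside it with $Q_{ij}>0$, and then $\psi_j=0>\phi_j$. For almost all such times $A_j=0$ and $\psi_j'=0$, so $Z_j=1$. Also $D_l=D_l'=0$ whenever $\phi_l=0$. Summing (\ref{queue}) over the remaining indices gives $W'\le-h$. Hence $W(0)=1$ implies $W(1/h)=0$.

By Lemma \ref{lim} there is thus an $L_0$ such that, on every admissible solution, $W(s)=L\ge L_0$ implies $W(s+L/h)\le L/2$. So $W$ eventually falls below $L_0$. Each time it returns to $L_0$, it falls below again within time $L_0/h$. Since $W'\le n\eta$, we get $\limsup W\le(1+n\eta/h)L_0$. In view of (\ref{cmp}), we obtain

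\begin{theorem}\label{small}
Let $(n-1)\eta<1$. For every $\gamma>1$ and every irreducible $Q$ there is $c=c(\gamma,\eta,Q)>0$ such that, for every $I_0>0$ and every $i$, the optimal policy satisfies $\liminf_{t\to1}R_i(t)/H\ge c$.
\end{theorem}

\subsection{The cyclic bundle}

Now take indices modulo $n$ and let $Q_{i,i+1}=1$, so that
\begin{equation}\label{cyc}
S_i=c_i\,p_i^{-\gamma}I_i^{\,a}I_{i+1}^{\,\epsilon}.
\end{equation}
Put $\delta=\max(2-\gamma,0)$ and $\Lambda=1+2\eta$. Note that $\Lambda>1/(1-\eta)$.

\begin{theorem}\label{rot}
Suppose that $\gamma\ge2$ and $(n-1)\eta>1$, or more generally that
\begin{equation}\label{hyp}
g:=n\eta-(1+\eta)(1+\delta)>0\qquad\text{and}\qquad\delta\le\frac{\Lambda^{2-n}}{2\gamma n}.
\end{equation}
Then there are $c>0$ and a non-empty open set of initial inventories for which the optimal markdown of (\ref{cyc}) has the following property. For some times $t_j\uparrow1$,
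\[
R_j(t_j)\to H,\qquad R_{j+1}(t_j)\le H(1-t_j)^c\quad\text{for all large }j.
\]
In particular, $\limsup_{t\to1}R_i=H$ and $\liminf_{t\to1}R_i=0$ for every item $i$.
\end{theorem}

We will show that the queues $D_i$ are emptied one at a time, in cyclic order, while the workload grows. Note that (\ref{hyp}) gives $n>1+1/\eta$, so $n\ge4$.

Introduce the gaps $G_j=\psi_j-\phi_{j-1}$. On a fluid path $G_j\ge0$, and $Z_j=0$ a.e.\ where $G_j>0$. Moreover,
\begin{equation}\label{gap}
G_j'=(1-A_j/A^*)-Z_j-kZ_{j-1},\qquad D_j'=\eta-Z_j-\eta Z_{j+1},
\end{equation}
and the term in parentheses is non-negative. Set
\[
\theta_1=0,\qquad\theta_i=\frac{\Lambda^{i+1-n}}{2\gamma n}\quad(2\le i\le n-2).
\]
By (\ref{hyp}), $\theta_2\ge\Lambda\delta$ and $\Lambda\theta_{n-2}<\eta$. Let $(C_j)$ denote the system of inequalities
\begin{align*}
D_{j+i}-D_{j+i+1}&\ge\theta_iD_{j+1}&&(1\le i\le n-2),\\
G_{j+i+1}&\ge k\theta_iD_{j+1}&&(2\le i\le n-2).
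\end{align*}

\begin{lemma}\label{phase}
Suppose that at time $0$ a fluid path satisfies $\phi_0=0$, $W>0$ and $(C_0)$. Then there is $T\in(0,2W(0))$ such that
\begin{itemize}
\item[(i)] on $(0,T)$ we have $\phi_j<0$ for all $j\ne0$;
\item[(ii)] at time $T$ we have $\phi_1=0$, and all inequalities in $(C_1)$ hold strictly;
\item[(iii)] $W(T)\ge(1+g/n)W(0)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\ell=D_1(0)$. This is the largest of the $D_j(0)$, so $W(0)/n\le\ell\le W(0)$ and $\phi_1(0)<0$. Let $[0,T)$ be the maximal interval on which $\phi_1<\phi_0$. Statements about derivatives and about $A,Z$ below hold almost everywhere on this interval.

\emph{Items $0$ and $1$.} Since $\psi_1\ge\phi_0>\phi_1$, we have $A_1=0$ and $\phi_0'=kZ_0\ge0$. Thus $\phi_0=0$ throughout, and $\psi_0=\psi_1=0$ by (F2). Now (F1) gives
\[
Z_0=0,\qquad A_0=1,\qquad Z_1=1 .
\]

\emph{Item $2$.} Where $G_2>0$ we have $Z_2=0$. Where $G_2=0$ we have $G_2'=0$, so $Z_2\le1-k$ by (\ref{gap}). In both cases $Z_2\le\delta$. Hence $-1\le D_1'\le-(1-\eta)$. It follows that $T$ is finite, that $\phi_1(T)=D_1(T)=0$, and that
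\[
\ell\le T\le\ell/(1-\eta)<\Lambda\ell<2W(0).
\]
In particular $\delta T<\theta_2\ell$.

\emph{The other items.} We have $G_3(0)\ge k\theta_2\ell>k\delta T$, and $G_3'\ge-k\delta$ as long as $G_3>0$. So $G_3$ stays positive and $Z_3=0$. Successively for $j=4,\dots,n-1$, the gap $G_j$ starts positive and by (\ref{gap}) does not decrease, so $Z_j=0$. Consequently
\[
G_0'=k\eta,\qquad\eta-\delta\le D_2'\le\eta,\qquad D_j'=\eta\quad(3\le j\le n-1).
\]

\emph{Conclusion.} On $(0,T]$ we get $D_j>0$ for $3\le j\le n-1$, and $D_2-D_3\ge\theta_2\ell-\delta T>0$. This proves (i), and also the case $i=1$ of $(C_1)$. Next,
\[
D_2(T)\le\ell+\eta T\le\ell/(1-\eta)<\Lambda\ell .
\]
For $2\le i\le n-3$, the quantities $D_{i+1}-D_{i+2}$ and $G_{i+2}/k$ have not decreased. At time $T$ they are therefore at least $\theta_{i+1}\ell=\theta_i\Lambda\ell>\theta_iD_2(T)$. For $i=n-2$, the quantities $D_{n-1}-D_0$ and $G_0/k$ at time $T$ are at least $\eta T\ge\eta\ell>\theta_{n-2}D_2(T)$. This proves (ii). Finally $W'=n\eta-(1+\eta)(1+Z_2)\ge g$, which gives (iii).
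\end{proof}

\begin{proof}[Proof of Theorem \ref{rot}]
On an admissible solution, call a time \emph{$j$-good} if $R_j\ge1/2$ and $(C_j)$ holds at that time.

\emph{Step 1: one good time produces the next.} We claim that there is $L_0\ge2$ with the following property. If $s$ is $j$-good and $L=W(s)\ge L_0$, then some $\tilde s\in(s,s+2L)$ is $(j+1)$-good and satisfies
\begin{equation}\label{step}
W(\tilde s)\ge\Big(1+\frac g{2n}\Big)L,\qquad R_{j+1}(\tilde s)\ge1-\frac1L .
\end{equation}
Otherwise take counterexamples with $L\to\infty$. After shifting time and rotating indices, we may assume $s=0$ and $j=0$. Lemma \ref{lim} gives a fluid path with $W(0)=1$ to which Lemma \ref{phase} applies. That lemma applies again at time $T$, with indices shifted by one. So at a time $T_1<2$ slightly larger than $T$, the inequalities $(C_1)$ are strict, $W>1+g/(2n)$, and $\phi_i<0$ for all $i\ne1$. For large $L$ in the subsequence, the shares $R_i(LT_1)$, $i\ne1$, are then exponentially small in $L$, and $\tilde s=LT_1$ has all the required properties. This contradiction proves the claim.

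\emph{Step 2: the first good time.} For large $K$, consider the initial inventories for which the vector (\ref{y0}) satisfies
\[
|y_j(0)-\gamma K(j-n)|<1,\qquad j=1,\dots,n .
\]
They form a non-empty open set. For the moment we do not normalize $H$. By (\ref{y}) and (\ref{yb}),
\[
\phi_j(s)\le K(j-n)+bs+O(1),\qquad\psi_j(0)\ge K(j-n)-O(1).
\]
Since $b<1$, formula (\ref{int}) gives $\psi_j(0)\le K(j-n)+O(1)$ for $2\le j\le n$. Using $\phi=y-k\psi$, we conclude that at time $0$ both $\phi_j$ and $\psi_j$ equal $K(j-n)+O(1)$ for these $j$. Therefore $\log H=O(1)$, and $R_n(0)/H\to1$ as $K\to\infty$. From $\eta R_n/A^*\le\omega_1\le(1+\eta)H$ we get $\psi_1(0)=O(1)$ and $\phi_1(0)=-\gamma K(n-1)+O(1)$.

Normalizing $H$ changes these values by $O(1)$. So at time $0$, up to errors $O(1)$,
\begin{align*}
D_1-D_2&=(n-1+1/k-\eta)K,&D_1&\le\gamma nK/k,\\
D_i-D_{i+1}&=(1/k-\eta)K,&G_{i+1}&=K\qquad(2\le i\le n-2).
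\end{align*}
Here $\theta_iD_1\le K/(2k)+O(1)$, while $1/k-\eta>1/(2k)$. Hence for large $K$ the time $0$ is $0$-good and $W(0)\ge L_0$.

\emph{Step 3: iteration.} We obtain $j$-good times $0=s_0<s_1<\cdots$, and the workloads $L_j=W(s_j)$ grow at least geometrically by (\ref{step}). Thus $s_j\to\infty$, $R_j(s_j)\to1$, and
\[
s_j\le2\sum_{i<j}L_i\le\frac{4n}gL_j .
\]
At time $s_j$ we have $D_j=O(1)$, and $D_{j+1}$ is the largest of the other queues. So $D_{j+1}\ge L_j/n-O(1)$. By (\ref{cmp}), $\phi_{j+1}(s_j)\le-cs_j$ for large $j$, with $c=kg/(8n^2)$. Take $t_j=1-e^{-s_j}$ and apply Theorem \ref{opt}.
\end{proof}

\begin{remark}
In this example $\log R_i/\log\tau$ has lower limit $0$ and upper limit at least $c$. So no item obeys a law $R_i=\tau^{\beta_i+o(1)}$. Allowing arbitrary exponents in the power curves of \cite{KW} would not describe this optimum, even asymptotically.
\end{remark}

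Let $\eta^*(\gamma)$ be the supremum of those $\eta_0\in[0,1/(2\gamma)]$ such that the optimal revenue rates converge for all $n$, $Q$ and $I_0$ whenever $0<\eta\le\eta_0$.

\begin{corollary}\label{thr}
We have $\eta^*(\gamma)=0$ for $\gamma\ge2$, and
\[
\frac{2-\gamma}{40}\le\eta^*(\gamma)\le150\,(2-\gamma)\qquad\text{for }1<\gamma<2 .
\]
\end{corollary}

\begin{proof}
By Theorems \ref{conv} and \ref{rot}, only the last inequality needs proof. It is trivial if $150\delta>1/(2\gamma)$. Otherwise take $\eta=150\delta$ and $n=\lceil1/\eta\rceil+2$. Then $g\ge\eta-(1+\eta)\delta>0$, $2\gamma n\le10/\eta$ and $\Lambda^{n-2}\le2e^2<15$. So (\ref{hyp}) holds.
\end{proof}

\subsection{Concrete numerical example}

The two items in \cite[Section 6.5]{KW} have own effects $(\gamma,a)=(2,\,0.5)$ and $(1.5,\,0.3)$. Build a bundle from copies of either one, with $\epsilon=0.01$.
\begin{itemize}
\item For the second item $\eta=1/80=(2-\gamma)/40$. The revenue rates converge in every irreducible bundle, from every initial inventory.
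\item For the first item $\eta=1/150$. Rotation occurs in every cycle of at least $152$ items, and in no irreducible bundle of at most $150$ items.
\end{itemize}
With $\epsilon=0.1$ the last two numbers become $17$ and $15$.

\section{In Conclusion: What the Invariant Does Not Control}

The conservation law of \cite{KW} confines the revenue vector of model (\ref{model}) to a simplex. Below elasticity $2$, and under sufficiently weak coupling, it can be strengthened: each item's revenue rate is asymptotically constant. From elasticity $2$ on, no smallness condition on the coupling that is independent of the bundle size allows this. The optimum may then approach every vertex of the simplex infinitely often.

These results describe the shape of the optimal policy, and they do not estimate the revenue lost by a simpler one. The example starts far from the balanced ray, and its successive hand-overs crowd very quickly towards the deadline. We have not settled the borderline case $(n-1)\eta=1$. For $\gamma\ge2$ and $(n-1)\eta<1$ we have shown that the shares stay away from zero, but not that they converge. The constants in Corollary \ref{thr} are not optimized.

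\end{document}
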